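# A sharp error bound for a regularization method in Hilbert spaces endowed with convex graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how far from the nearest solution the regularization method of Khuangsatung, Singta and Kangtunyakarn (2024) can end up when its starting point $u$ is arbitrary. We work on a closed convex set with nonempty interior, endowed with a graph whose edge set is convex and contains all loops. The mappings are continuous, and the projection step preserves edges. To the graph we attach an angle $\theta$, assumed to be smaller than $\pi/2$. Let $\Omega\neq\emptyset$ be the set of common fixed points that solve the ordinary variational inequality. We prove that, whenever the iterates approach $\Omega$,
$$\limsup_{n\to\infty}\|x_n-P_\Omega u\|\le \tan\theta\,\operatorname{dist}(u,\Omega).$$
In finite dimension the iterates always approach $\Omega$ under the usual parameter conditions. The constant is best possible for each such graph that is closed and transitive. Finally, we compute it in several examples.

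**Mathematics Subject Classification:** Primary 47H09; 47J25; secondary 47H07

**Keywords:** $G$-nonexpansive mapping; $G$-inverse strongly monotone mapping; Regularization method; Sharp error bound; Directed graph

## 1 Introduction

Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection onto $C$ and $F(T)$ for the fixed-point set of a mapping $T$. Let $G$ be a directed graph with $V(G)=C$ whose edge set $E(G)\subseteq C\times C$ contains all loops.

In 2008, Jachymski [1] extended the contraction principle to metric spaces carrying a graph. In 2015, Tiammee *et al.* [2] studied *$G$-nonexpansive* mappings $T:C\to C$, defined by
$$(x,y)\in E(G)\ \Longrightarrow\ (Tx,Ty)\in E(G)\ \text{ and }\ \|Tx-Ty\|\le\|x-y\|.$$
They obtained a graph version of the convergence theorem of Halpern [3] and Wittmann [4].

Kangtunyakarn [5] treated a finite family $T_1,\dots,T_N$ through the *$G$-$S$-mapping* $S=\mathcal L_N$, where
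$$\mathcal L_0=I,\qquad \mathcal L_k=\alpha_1^kT_k\mathcal L_{k-1}+\alpha_2^k\mathcal L_{k-1}+\alpha_3^kI. \tag{1}$$
For each $k$ the three weights are nonnegative with sum one. Moreover, $\alpha_1^k\in(0,1)$ for $k<N$, and $\alpha_1^N\in(0,1]$.

For $A:C\to H$, let $VI(C,A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. In 2020, Kangtunyakarn [6] introduced the larger set $G\text{-}VI(C,A)$, for which only points $y$ with $(x,y)\in E(G)$ are tested. He called $A$ *$G$-$\alpha$-inverse strongly monotone*, with $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on every edge.

In 2024, Khuangsatung *et al.* [7] proposed the regularization method
$$x_0=u\in C,\qquad x_{n+1}=P_C(I-\lambda A)\big(\beta_nu+(1-\beta_n)Sx_n\big). \tag{2}$$
Their theorem gives convergence to the solution nearest to $u$. It assumes that $E(G)$ is convex, symmetric and transitive, and that certain edges join $u$, the iterates and the expected limit. It also assumes Property $G$: every weakly convergent sequence has a subsequence whose terms are joined to its limit.

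These hypotheses force the graph to be complete. Indeed, $E(G)$ is an equivalence relation, Property $G$ makes its classes relatively open, and $C$ is connected. Other convex graphs, such as the orders given by cones, occur in the theory of monotone nonexpansive mappings. There one usually starts from a point comparable with its image; see [8, 9].

In this paper we ask the following question. *If the graph is convex but not complete, and $u$ is arbitrary, by how much can (2) miss the nearest solution?* We have not found this question in the literature. The answer depends on a single number. Define the *edge cone* and its dual by
$$K=\overline{\{t(y-x):t\ge0,\ (x,y)\in E(G)\}},\qquad K^*=\{f:\langle f,v\rangle\ge0\ \ \forall v\in K\}.$$
The *angle* $\theta\in[0,\pi/2]$ of $G$ is given by
$$\sin\theta=\sup\{-\langle f,g\rangle: f,g\in K^*,\ \|f\|\le1,\ \|g\|\le1\}. \tag{3}$$
When $\theta>0$, the number $\pi/2+\theta$ is the maximal angle of $K^*$, a quantity studied by Iusem and Seeger [10]. In finite dimension, $\theta<\pi/2$ exactly when $K$ spans $H$.

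Suppose that $C$ has nonempty interior, $E(G)$ is convex, $\theta<\pi/2$, the mappings are continuous, and $P_C(I-\lambda A)$ preserves edges. Our contributions are as follows.

- If the iterates approach $\Omega=\bigcap_iF(T_i)\cap VI(C,A)$, their asymptotic distance from $P_\Omega u$ is at most $\tan\theta\operatorname{dist}(u,\Omega)$. The iterates are not assumed to converge (Theorem 3.1).
- If $E(G)$ is also closed and transitive, no smaller constant works for that graph (Theorem 3.2).
- In finite dimension, under the parameter conditions of [7], no hypothesis on the iterates is needed. This determines the exact worst-case error on closed transitive graphs (Corollary 3.3).

The bound is not a Lipschitz estimate, since $G$-nonexpansive mappings can expand distances even when $\theta=0$ (Example 4.3). We obtain it from an extremal argument that reduces the nonlinear problem to a norm bound for linear projections.

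Section 2 contains the lemmas, Sect. 3 the main theorems, and Sect. 4 the examples.

## 2 Preliminaries

We use the following conventions:

- a *convex body* is a closed convex set with nonempty interior, possibly unbounded;
- $C$ is a convex body, and $E(G)$ is convex and contains all loops;
- $\theta<\pi/2$ and $\kappa=\sqrt{(1+\sin\theta)/(1-\sin\theta)}$;
- $\mathcal U$ is a free ultrafilter on $\mathbb N$.

We shall need the elementary implication
$$\langle a,b\rangle\le\sin\theta\,\|a\|\|b\|\ \Longrightarrow\ \|a-b\|\ge\cos\theta\,\|a\|. \tag{4}$$

**Lemma 2.1** (Browder; see [11]) *Let $T$ be a nonexpansive self-mapping of a closed convex subset of a uniformly convex Banach space. Then $F(T)$ is closed and convex. If $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $y\in F(T)$.*

**Lemma 2.2** (Markov–Kakutani; see [12]) *A commuting family of continuous affine self-mappings of a nonempty compact convex subset of a Hausdorff locally convex space has a common fixed point.*

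**Lemma 2.3** ([13]) *Let $0\le z_{n+1}\le(1-a_n)z_n+c_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\sum|c_n|<\infty$. Then $z_n\to0$.*

**Lemma 2.4** *Put $E_K=\{(x,y)\in C\times C:y-x\in K\}$, and let $B:C\to H$ be continuous. If either of the conditions $By-Bx\in K$ and $\|By-Bx\|\le\|y-x\|$ holds on $E(G)$, then it holds on $E_K$. If $E(G)$ is closed and transitive, then $E(G)=E_K$.*

*Proof* Let $(a,b)\in E(G)$, and let $x,y\in\operatorname{int}C$ satisfy $y-x=r(b-a)$ with $r\ge0$. Put $t=r/m$. For large $m$, the point $\xi'=(\xi-ta)/(1-t)$ lies in $C$ for all $\xi\in[x,y]$. Hence
$$(\xi,\xi+t(b-a))=t(a,b)+(1-t)(\xi',\xi')\in E(G).$$
So $[x,y]$ splits into $m$ consecutive edges, and each assertion follows for the pair $(x,y)$. Such pairs are dense in $E_K$. ∎

The next lemma is an instance of the classical duality between normality and conormality of cones; see [14, Theorem 3.7].

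**Lemma 2.5** *The cone $K$ has the following property:*
$$\text{for each }y\in H\text{ there is }m\in H\text{ with }m\pm y\in K\text{ and }\|m\|\le\kappa\|y\|. \tag{D}$$

*Proof* By (3), $\|f-g\|\le\kappa\|f+g\|$ for $f,g\in K^*$. If (D) fails at $y$, then $(y,-y)$ lies outside the closed convex set $\{(m,m):\|m\|\le\kappa\|y\|\}-K\times K$. Separation gives $f,g\in K^*$ with $\langle f-g,y\rangle>\kappa\|y\|\|f+g\|$, a contradiction. ∎

The rest of this section uses only (D). It therefore applies to any closed convex cone satisfying (D) in any Hilbert space.

**Definition 2.6** For a convex body $D$, let $\mathcal N(D)$ be the set of continuous mappings $U:D\to H$ such that $Uy-Ux\in K$ and $\|Uy-Ux\|\le\|y-x\|$ whenever $y-x\in K$.

These classes are stable under convex combinations, compositions, and conjugation by translations and positive dilations. Define
$$|v|^2=\inf\{2\|a\|^2+2\|b\|^2:a,b\in K,\ a-b=v\}=\|v\|^2+q(v)^2,$$
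where $q(v)=\inf\{\|m\|:m\pm v\in K\}$ is a seminorm. Then $\|v\|\le|v|\le\sqrt{1+\kappa^2}\,\|v\|$. The norm $|\cdot|$ is uniformly convex, because
$$\Big|\frac{v+w}2\Big|^2\le\frac{|v|^2+|w|^2}2-\frac{\|v-w\|^2}4 .$$

**Lemma 2.7** *Let $U\in\mathcal N(D)$ and $\gamma\ge0$. Suppose that*
$$\|Uy-Ux\|^2+\gamma\|(y-Uy)-(x-Ux)\|^2\le\|y-x\|^2\quad\text{whenever }y-x\in K. \tag{5}$$
*Then, for all $x,y\in D$,*
$$|Uy-Ux|^2+\gamma\|(y-Uy)-(x-Ux)\|^2\le|y-x|^2 .$$
*In particular, every member of $\mathcal N(D)$ is $|\cdot|$-nonexpansive and $\sqrt{1+\kappa^2}$-Lipschitz.*

*Proof* By continuity we may take $x,y\in\operatorname{int}D$. Let $y-x=a-b$ with $a,b\in K$, and put $\xi_k=x+k(y-x)/m$. For large $m$, the points $\eta_k=\xi_k+a/m=\xi_{k+1}+b/m$, $0\le k<m$, lie in $D$. Set
$$a'=\sum_{k<m}(U\eta_k-U\xi_k),\qquad b'=\sum_{k<m}(U\eta_k-U\xi_{k+1}).$$
Then $a',b'\in K$ and $a'-b'=Uy-Ux$. By (5) and convexity, $\|a'\|^2+\gamma\|a-a'\|^2\le\|a\|^2$, and likewise for $b'$. Hence
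$$|a'-b'|^2+\gamma\|(a-a')-(b-b')\|^2\le2\|a\|^2+2\|b\|^2 .$$
Now take the infimum over $a,b$. ∎

Let $H_{\mathcal U}$ be the ultrapower of $H$, which is a Hilbert space containing $H$; see [15]. For convex sets $B_j\subseteq H$, let $(B_j)_{\mathcal U}$ be the closed convex set of classes of bounded sequences with $x_j\in B_j$. The cone $K_{\mathcal U}$ satisfies (D) with the same $\kappa$.

**Lemma 2.8** *Let $U_j\in\mathcal N(D_j)$ for $j\in\mathbb N$.*

(a) *Suppose that $D_j$ increases and $\{U_jx\}$ is bounded for some $x\in D_1$. Then the pointwise weak limit of $U_j$ along $\mathcal U$ extends to a member of $\mathcal N(D)$, where $D=\overline{\bigcup_jD_j}$.*

(b) *Suppose that $D_j$ contains a ball of fixed radius with center $c_j$, where $\{c_j\}$ and $\{U_jc_j\}$ are bounded. Then $(x_j)\mapsto(U_jx_j)$ belongs to $\mathcal N((D_j)_{\mathcal U})$ for the cone $K_{\mathcal U}$.*

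*Proof* By Lemma 2.7, both mappings are well defined and Lipschitz.

In (a), the defining conditions pass to weak limits on $\bigcup_jD_j$, which contains $\operatorname{int}D$. They extend to $D$ by moving a pair of points toward a common interior point.

In (b), let $x_j,y_j\in D_j$ and $k_j\in K$ be bounded, with $y_j-x_j-k_j\to0$ along $\mathcal U$. For $\varepsilon\in(0,1)$, the points $(1-\varepsilon)x_j+\varepsilon c_j$ and $(1-\varepsilon)(x_j+k_j)+\varepsilon c_j$ lie in $D_j$ for $\mathcal U$-almost all $j$. Apply the conditions to this pair, pass to the limit, and let $\varepsilon\to0$. ∎

The following construction is standard for nonexpansive mappings; compare Bruck [16].

**Lemma 2.9** *Let $U\in\mathcal N(D)$ map $D$ into itself, with $F(U)\ne\emptyset$. For $t\in(0,1]$ and $x\in D$, the equation $y=tx+(1-t)Uy$ has a unique solution $J_tx$, and $J_t\in\mathcal N(D)$. The pointwise weak limit of $J_{1/j}$ along $\mathcal U$ belongs to $\mathcal N(D)$ and is a retraction onto the closed convex set $F(U)$.*

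*Proof* The right side of the equation is a $|\cdot|$-contraction in $y$. Thus $J_t$ is the pointwise limit of the mappings $V_0=I$, $V_{k+1}=tI+(1-t)UV_k$, which lie in $\mathcal N(D)$. For $p\in F(U)$ we have $J_tp=p$, so $|J_tx-p|\le|x-p|$. It follows that $J_tx-UJ_tx\to0$ as $t\to0$. Apply Lemmas 2.1 and 2.8(a). ∎

The next three lemmas are the core of the paper. The first solves the linear problem.

**Lemma 2.10** *If $P\in\mathcal N(H)$ is a linear projection, then $\|P\|\le\sec\theta$.*

*Proof* Assume that $P\ne0,I$, and put $\Phi(x)=\langle Px,x-Px\rangle$. For $k\in K$ and $t\in[0,1]$, the vector $Pk+t(k-Pk)$ lies in $K$ and is mapped to $Pk$. Its norm is therefore at least $\|Pk\|$. Differentiating the squared norm at $t=0$ gives $\Phi\ge0$ on $K$.

Let $\sigma$ be the supremum of $\langle a,b\rangle$ over unit vectors $a\in\operatorname{ran}P$ and $b\in\ker P$. By (4), it suffices to prove $\sigma\le\sin\theta$. Suppose that $\sigma>0$, and take such $a,b$ with $r=\langle a,b\rangle>0$. For $y=a-b$ we have $\Phi(y)=-r$ and $\|y\|^2=2-2r$. Choose $m$ by (D). Since
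$$2\Phi(m)+2\Phi(y)=\Phi(m+y)+\Phi(m-y)\ge0,$$
we get $r\le\Phi(m)\le\frac\sigma2\big(\|Pm\|^2+\|m-Pm\|^2\big)$. Consequently,
$$\kappa^2(2-2r)\ge\|m\|^2\ge\frac{2r}\sigma+2r .$$
Letting $r\to\sigma$ yields $\kappa^2(1-\sigma)\ge1+\sigma$, that is, $\sigma\le\sin\theta$. ∎

The second lemma extracts a linear projection from an extremal nonlinear retraction. Linearizing a Lipschitz retraction by averaging its translates is an idea of Lindenstrauss [17]; see also [15].

**Lemma 2.11** *Let $R\in\mathcal N(D)$ be a retraction onto a closed convex set $Z\subseteq D$ with $0\in Z$. Let $s>0$, and assume that*
$$\langle x-Rx,p-Rx\rangle\le s\|x-Rx\|\|p-Rx\|\qquad(x\in D,\ p\in Z). \tag{6}$$
*If there are unit vectors $v,w$ with $v\in Z$, $2w\in D$, $Rw=0$ and $\langle v,w\rangle=s$, then $s\le\sin\theta$.*

*Proof* Since $Rv\ne Rw$, we have $s<1$. Put $f=v-sw$ and $g=w-sv$. Then
$$\|f\|^2=1-s^2,\qquad f=(1-s^2)v-sg,\qquad\langle g,v\rangle=0. \tag{7}$$
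The function $\Psi(a,b)=\langle a,b\rangle-s\|a\|\|b\|$ vanishes at $(w,v)$ and has Fréchet gradient $(f,g)$ there. For $p\in Z$ and $t\in[0,1]$, (6) gives $\Psi(w,v+t(p-v))\le0$. Hence $\langle g,p\rangle\le0$ on $Z$.

First, we magnify $R$ at $w$. The closed convex cone $E=\overline{\bigcup_jj(D-w)}$ has nonempty interior and contains $\pm w$ and $Z-w$. It therefore contains $Z$ and $f$. Apply Lemma 2.8(a) to $U_jy=jR(w+y/j)$. The limit $U\in\mathcal N(E)$ fixes $0$ and takes values in the closed cone generated by $Z$, so $U(E)\subseteq E$. By (6) with $x=w+y/j$ and $p=v$,
$$\Psi\big(w+(y-U_jy)/j,\ v-U_jy/j\big)\le0 .$$
Multiplying by $j$ and passing to the limit, we obtain
$$\langle f,y-Uy\rangle\le\langle g,Uy\rangle\le0\qquad(y\in E). \tag{8}$$
In particular, $F(U)\subseteq g^\perp$.

Next, we replace $U$ by a retraction onto a cone. By (8), the mappings $J_t$ associated with $U$ satisfy
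$$\langle f,J_ty\rangle\ge t\langle f,y\rangle+(1-t)\langle f,J_ty\rangle .$$
So the retraction $R_1$ onto $F(U)$ given by Lemma 2.9 satisfies $\langle f,R_1y\rangle\ge\langle f,y\rangle$. Let $R_2$ be the limit of $y\mapsto R_1(jy)/j$ given by Lemma 2.8(a). It satisfies the same inequality. The sets $j^{-1}F(U)$ decrease, so $R_2$ is a retraction onto the closed convex cone $Z_1=\bigcap_jj^{-1}F(U)$. Let $L\subseteq g^\perp$ be the closed linear span of $Z_1$.

Finally, we linearize. The set
$$\mathcal S=\{V\in\mathcal N(E):V0=0,\ V(E)\subseteq L\}$$
is convex and, by Lemma 2.7 and Tychonoff's theorem, compact for pointwise weak convergence. The formula $(\tau_xV)y=V(x+y)-Vx$, $x\in E$, defines commuting continuous affine self-mappings of $\mathcal S$. The closed convex subset
$$\mathcal S_1=\{V\in\mathcal S:\ V|_{Z_1}=I,\ \ \langle f,Vy\rangle\ge\langle f,y\rangle\ \ \forall y\in E\}$$
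contains $R_2$ and is invariant under $\tau_e$ for $e\in Z_1$. Lemma 2.2 gives $V_1\in\mathcal S_1$ with $V_1(y+e)=V_1y+e$ for all $y\in E$ and $e\in Z_1$.

Let $\mathcal S_2$ consist of those $V\in\mathcal S$ for which
$$V(y+e)=Vy+e,\qquad\langle f,V(y+f)-Vy\rangle\ge\|f\|^2\qquad(y\in E,\ e\in Z_1).$$
This set is closed, convex, and invariant under every $\tau_x$. It contains every cluster point of $m^{-1}\sum_{k<m}\tau_{kf}V_1$, because
$$m^{-1}\langle f,V_1(y+mf)-V_1y\rangle\ge\|f\|^2+m^{-1}\langle f,y-V_1y\rangle .$$
By Lemma 2.2, some $P\in\mathcal S_2$ is additive on $E$. As $H=E-E$, the formula $P(a-b)=Pa-Pb$ extends it to a linear member of $\mathcal N(H)$. This extension maps into $L$ and fixes $L$, so it is a projection.

Since $Pf\perp g$, (7) gives
$$(1-s^2)\langle v,Pf\rangle=\langle f,Pf\rangle\ge1-s^2 .$$
Thus $\|Pf\|\ge1$ and $\|P\|\ge(1-s^2)^{-1/2}$. Lemma 2.10 now gives $s\le\sin\theta$. ∎

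**Lemma 2.12** *Let $Z\subseteq D$ be closed convex cones with $\operatorname{int}D\ne\emptyset$, and let $R\in\mathcal N(D)$ be a retraction onto $Z$. If $Rw=0$, then $\langle w,p\rangle\le\sin\theta\,\|w\|\|p\|$ for all $p\in Z$.*

*Proof* We may assume that $\|w\|=\|p\|>0$. Let $\mathcal R$ be the set of all retractions onto $Z$ in $\mathcal N(D)$. It is invariant under conjugation by positive dilations.

For $\varepsilon\in(0,1/2)$, call $(x,z,p')\in D\times Z\times Z$ an *$\varepsilon$-triple* if $\|x-z\|=\|p'-z\|>0$ and
$$R'(z+t(x-z))=z\quad\text{for some }R'\in\mathcal R\text{ and }t\in(0,\varepsilon].$$
Let $\sigma(\varepsilon)$ be the supremum, over all $\varepsilon$-triples, of the cosine of the angle between $x-z$ and $p'-z$. This function is nondecreasing; put $s=\lim_{\varepsilon\to0}\sigma(\varepsilon)$. The choice $R'=\varepsilon R(\cdot/\varepsilon)$ shows that $(w,0,p)$ is an $\varepsilon$-triple for every $\varepsilon$. It therefore suffices to prove $s\le\sin\theta$, and we may suppose that $s>0$.

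Choose triples $(x_j,z_j,p_j)$, with retractions $R_j$ and parameters $t_j\to0$, whose cosines tend to $s$. After dilation, $\|x_j-z_j\|=\|p_j-z_j\|=2$. Put $\widehat R_j=R_jJ_{2t_j}\in\mathcal R$, where $J_{2t_j}$ is associated with $R_j$ by Lemma 2.9. Then $\widehat R_jx$ is the unique $z\in Z$ satisfying
$$z=R_j(z+2t_j(x-z)). \tag{9}$$
In particular, $\widehat R_j((x_j+z_j)/2)=z_j$.

Each $D-z_j$ contains $D$, so Lemma 2.8(b) applies to $\widehat R_j(\cdot+z_j)-z_j$. We obtain a retraction $\widehat R\in\mathcal N(\widehat D)$ of $\widehat D=(D-z_j)_{\mathcal U}$ onto $\widehat Z=(Z-z_j)_{\mathcal U}$. The unit vectors $\widehat w=((x_j-z_j)/2)$ and $\widehat v=((p_j-z_j)/2)$ satisfy
$$2\widehat w\in\widehat D,\qquad0,\widehat v\in\widehat Z,\qquad\widehat R\widehat w=0,\qquad\langle\widehat v,\widehat w\rangle=s .$$

It remains to check (6) for $\widehat R$ when both norms on its right side are positive. Represent the two points by $x_j'-z_j$ and $p_j'-z_j$, with $x_j'\in D$ and $p_j'\in Z$. Put $z_j'=\widehat R_jx_j'$, and shorten the longer of $x_j'-z_j'$ and $p_j'-z_j'$ to the length of the other. By (9), this gives a triple with the same angle and with parameter
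$$2t_j\max\{1,\|x_j'-z_j'\|/\|p_j'-z_j'\|\},$$
which tends to $0$ along $\mathcal U$. So the limiting cosine is at most $s$, and (6) holds. Lemma 2.11, applied in $H_{\mathcal U}$, gives $s\le\sin\theta$. ∎

## 3 Main results

We now bound the error of (2) for an arbitrary starting point and show that the bound cannot be improved.

**Theorem 3.1** *Let $C$ be a convex body in a real Hilbert space $H$. Let $G$ be a directed graph on $C$ whose edge set is convex and contains all loops, with angle $\theta<\pi/2$. Let $T_1,\dots,T_N:C\to C$ be continuous and $G$-nonexpansive, and let $S$ be given by (1). Let $A:C\to H$ be continuous and $G$-$\alpha$-inverse strongly monotone. Suppose that $\lambda\in(0,2\alpha)$, that $Q=P_C(I-\lambda A)$ preserves edges, and that*
$$\Omega=\bigcap_{i=1}^NF(T_i)\cap VI(C,A)\ne\emptyset .$$
*For $u\in C$, let $\{x_n\}$ be generated by (2) with $\beta_n\in[0,1]$. Assume that*

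(i) *$\beta_n\to0$ and $\sum\beta_n=\infty$;*

(ii) *$\operatorname{dist}(x_n,\Omega)\to0$.*

*Then*
$$\limsup_{n\to\infty}\|x_n-u\|\le\sec\theta\,\operatorname{dist}(u,\Omega), \tag{10}$$
$$\limsup_{n\to\infty}\|x_n-P_\Omega u\|\le\tan\theta\,\operatorname{dist}(u,\Omega). \tag{11}$$
*Moreover, (ii) follows from (i) if $\sum|\beta_{n+1}-\beta_n|<\infty$ and $\{x_n\}$ is relatively compact. Relative compactness is automatic when $\dim H<\infty$.*

*Proof* **Step 1: reduction to one mapping.** By Lemma 2.4, each $T_i$ belongs to $\mathcal N(C)$, and hence so does $S$. On any pair of points, the inverse strong monotonicity inequality is equivalent to nonexpansiveness of $I-2\alpha A$. So it holds on $E_K$ by the same lemma, which also gives $Qy-Qx\in K$ on $E_K$.

For $(x,y)\in E_K$, put $d_0=y-x$, $d_1=d_0-\lambda(Ay-Ax)$ and $d_2=Qy-Qx$. Then
$$\|d_1\|^2\le\|d_0\|^2-(2\alpha/\lambda-1)\|d_0-d_1\|^2,\qquad\|d_2\|^2\le\|d_1\|^2-\|d_1-d_2\|^2 .$$
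Thus $Q\in\mathcal N(C)$, and $Q$ satisfies (5) with $\gamma=1-\lambda/(2\alpha)>0$. Since $F(Q)=VI(C,A)$, the set $\Omega$ is closed and convex by Lemma 2.9.

Put $W=SQ$, $F=F(W)\supseteq\Omega$, $b_n=\beta_{n+1}$ and $y_n=\beta_nu+(1-\beta_n)Sx_n$. Then
$$x_{n+1}=Qy_n,\qquad y_{n+1}=b_nu+(1-b_n)Wy_n. \tag{12}$$
For $p\in\Omega$, induction gives $|x_n-p|\le|u-p|$ and $|y_n-p|\le|u-p|$, so both sequences are bounded. The Lipschitz mappings $S$ and $Q$ fix $\Omega$. Hence (i) and (ii) give $\operatorname{dist}(y_n,\Omega)\to0$ and $x_{n+1}-y_n\to0$. It suffices to prove (10) for $\{y_n\}$.

**Step 2: a limiting curve.** Put $t_n=\sum_{i<n}b_i$ and $M=\sup_n|u-P_Fy_n|<\infty$. For $z\in F$, (12) gives $|y_{i+1}-z|\le|y_i-z|+b_i|u-z|$. Therefore
$$|y_{n'}-y_n|\le2|y_n-P_Fy_n|+M(t_{n'}-t_n)\qquad(n\le n'). \tag{13}$$

Choose $n_j\to\infty$ along which $\|y_n-u\|$ tends to its upper limit. For $t\in\mathbb R$, let $n_j(t)$ be the least $n$ with $t_n\ge t_{n_j}+t$. By (i), $n_j(t)\to\infty$ and $t_{n_j(t)}-t_{n_j}\to t$. Define
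$$\zeta(t)=(y_{n_j(t)})\in F_{\mathcal U}.$$
By (13), $\zeta$ is a bounded Lipschitz curve with $\|\zeta(0)-u\|=\limsup_n\|y_n-u\|$. A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative [15]. We claim that, at every point of differentiability,
$$\|u-\zeta(t)-\zeta'(t)\|\le\sec\theta\,\operatorname{dist}(u,\Omega). \tag{14}$$

**Step 3: the velocity is a value of a retraction.** Fix such a point $t$, and put $z=\zeta(t)$ and $v=\zeta'(t)$. The points $z_j=P_Fy_{n_j(t)}$ represent $z$. Let $D$ and $Z$ be the closed cones generated by $C_{\mathcal U}-z$ and $F_{\mathcal U}-z$. Since $\zeta$ lies in $F_{\mathcal U}$, we have $\pm v\in Z$. We construct a retraction $U\in\mathcal N(D)$ onto $Z$ with $U(u-z)=v$.

Let $R_0\in\mathcal N(C)$ be a retraction onto $F$, given by Lemma 2.9. Fix an integer $k\ge1$, and put $I_j=\{i:n_j(t)\le i<n_j(t+k^{-2})\}$. For large $j$ we have $kb_i<1$ on $I_j$, and
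$$\delta_j:=\sum_{i\in I_j}b_i\to k^{-2},\qquad\rho_j:=1-\prod_{i\in I_j}(1-kb_i)\to1-e^{-1/k}.$$
For $x\in C$, run the recursion
$$\xi_{n_j(t)}=z_j,\qquad\xi_{i+1}=kb_ix+(1-kb_i)W\xi_i\quad(i\in I_j),$$
and set $\Gamma_jx=R_0\xi_{n_j(t+k^{-2})}$. Induction on $i$ shows that $\rho_j^{-1}\Gamma_j\in\mathcal N(C)$. Since $F$ is convex, it also shows that $\Gamma_jp=z_j+\rho_j(p-z_j)$ for $p\in F$. By Lemma 2.8(b), the mappings
$$y\mapsto\frac k{\rho_j}\big(\Gamma_j(z_j+y/k)-z_j\big)$$
define $U_k\in\mathcal N(k(C_{\mathcal U}-z))$. This mapping takes values in $Z$ and fixes $k(F_{\mathcal U}-z)$.

To evaluate $U_k(u-z)$, take $x=z_j+(u-z_j)/k$. Then $|\xi_{i+1}-z_j|\le|\xi_i-z_j|+Mb_i$, so $|\xi_i-z_j|\le M\delta_j$. The recursion can be written as
$$\xi_{i+1}=b_iu+(1-b_i)W\xi_i-(k-1)b_i(W\xi_i-z_j).$$
Comparison with (12) gives
$$|\xi_{n_j(t+k^{-2})}-y_{n_j(t+k^{-2})}|\le|z_j-y_{n_j(t)}|+kM\delta_j^2 .$$
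Also $R_0y_n-y_n\to0$, because $\operatorname{dist}(y_n,F)\to0$. Consequently,
$$U_k(u-z)=\frac k{1-e^{-1/k}}\big(\zeta(t+k^{-2})-\zeta(t)+O(k^{-3})\big)\longrightarrow v\qquad(k\to\infty).$$
Lemma 2.8(a), applied to $\{U_k\}$ in $H_{\mathcal U}$, gives the required retraction $U$.

**Step 4: the estimates.** Since $\pm v\in Z\subseteq D$, the mapping $y\mapsto U(y+v)-v$ is also a retraction onto $Z$ in $\mathcal N(D)$. It sends $w=u-z-v$ to $0$. The vector $p=P_\Omega u-z-v$ lies in $Z$. Lemma 2.12 and (4) give
$$\operatorname{dist}(u,\Omega)=\|w-p\|\ge\cos\theta\,\|w\|,$$
which is (14). As $\zeta$ is bounded,
$$\zeta(0)-u=\int_{-\infty}^0e^t\big(\zeta(t)+\zeta'(t)-u\big)\,dt,$$
and (10) follows. Every $p'\in\Omega$ satisfies
$$\|p'-P_\Omega u\|^2\le\|p'-u\|^2-\operatorname{dist}(u,\Omega)^2 .$$
Taking $p'=P_\Omega x_n$ and using (ii) and (10), we obtain (11).

**Step 5: the last assertion.** We no longer assume (ii). We first show that $F(W)=\Omega$. Let $x=SQx$ and $p\in\Omega$. By Lemma 2.7,
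$$|x-p|^2\le|Qx-p|^2\le|x-p|^2-\gamma\|x-Qx\|^2 .$$
Thus $Qx=x$ and $Sx=x$.

We now argue as for [5], using the strictly convex norm $|\cdot|$. Put $r=|x-p|$. Each $\mathcal L_k$ is $|\cdot|$-nonexpansive and fixes $p$. Since $\alpha_1^k>0$, downward induction in (1) gives $|\mathcal L_kx-p|=r$ for all $k$. If $\mathcal L_{k-1}x=x$, then $\mathcal L_kx=\alpha_1^kT_kx+(1-\alpha_1^k)x$. For $k<N$, strict convexity forces $T_kx=x=\mathcal L_kx$. For $k=N$, the equality $Sx=x$ does so. Hence $x\in\Omega$.

By (12) and boundedness, there is a constant $M'$ with
$$|y_{n+1}-y_n|\le(1-b_n)|y_n-y_{n-1}|+M'|b_n-b_{n-1}| .$$
Lemma 2.3 gives $y_{n+1}-y_n\to0$, and so $y_n-Wy_n\to0$. If $\{x_n\}$ is relatively compact, then so is $\{y_n\}$, and all its cluster points lie in $F(W)=\Omega$. Thus $\operatorname{dist}(y_n,\Omega)\to0$, and (ii) follows from $x_{n+1}=Qy_n$. ∎

**Theorem 3.2** *Let $C$ be a convex body. Let $E(G)$ be closed, convex and transitive and contain all loops, with $0<\theta<\pi/2$. Let $\beta_n\in[0,1]$ tend to $0$. For every $\theta'\in(0,\theta)$ there are $\varphi\in(\theta',\theta]$, a continuous $G$-nonexpansive mapping $T:C\to C$ and a point $u\in C\setminus F(T)$ with the following property. For $S=T$ and $A=0$, the sequence (2) converges to a point $z\in\Omega=F(T)$, and*
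$$\|z-u\|=\sec\varphi\,\operatorname{dist}(u,\Omega),\qquad\|z-P_\Omega u\|=\tan\varphi\,\operatorname{dist}(u,\Omega).$$
*If $\dim H<\infty$, one can take $\varphi=\theta$.*

*Proof* By Lemma 2.4, $E(G)=E_K$. After a translation, $C$ contains the closed ball with center $0$ and radius $r>0$. Moreau's decomposition gives
$$\operatorname{dist}(f,K)=\sup\{-\langle f,g\rangle:g\in K^*,\ \|g\|\le1\}.$$
So there is a unit vector $f\in K^*$ with $\operatorname{dist}(f,K)=\sin\varphi$ and $\varphi\in(\theta',\theta]$. In finite dimension the supremum (3) is attained, and we can take $\varphi=\theta$.

Write $f=(\cos\varphi)e+(\sin\varphi)e'$, where $P_Kf=(\cos\varphi)e$ and $e,e'$ are orthonormal. For $v\in K$,
$$0\le\langle f,v\rangle\le\langle P_Kf,v\rangle\le\cos\varphi\,\|v\| .$$
Since $e\in K$, the mapping
$$Tx=P_{[-r,r]}\big(\langle f,x\rangle/\cos\varphi\big)\,e$$
is $G$-nonexpansive, and $F(T)=[-r,r]e$.

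Take $u=\rho e'$ with $0<\rho\le r\cos\varphi$. Then $P_\Omega u=0$ and $\operatorname{dist}(u,\Omega)=\rho$. The point $z=Tu=\rho(\tan\varphi)e$ satisfies $\langle f,z\rangle=\langle f,u\rangle$. Hence $x_{n+1}=\beta_nu+(1-\beta_n)z\to z$, and both equalities follow. ∎

In finite dimension the two theorems give the following exact answer.

**Corollary 3.3** *Let $C$ be a convex body in a finite-dimensional Hilbert space. Let $E(G)$ be closed, convex and transitive and contain all loops, and suppose that its edge cone spans the space. Fix $\{\beta_n\}\subseteq[0,1]$ satisfying (i) and $\sum|\beta_{n+1}-\beta_n|<\infty$. Then*
$$\max\ \frac{\limsup_n\|x_n-P_\Omega u\|}{\operatorname{dist}(u,\Omega)}=\tan\theta,$$
*where the maximum is over all $S$, $A$ and $\lambda$ as in Theorem 3.1 and all $u\in C\setminus\Omega$. It is already attained by Halpern's iteration, that is, with $A=0$ and $S=T_1$.*

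*Remark 1* We add three comments on the hypotheses.

1. The complete graph has $K^*=\{0\}$ and $\theta=0$. In this case (11) is the familiar conclusion $x_n\to P_\Omega u$ of [4, 7].
2. Every point of $\Omega$ solves the $G$-variational inequality. However, $VI(C,A)$ cannot be replaced by $G\text{-}VI(C,A)$ in (11). Take $C=\mathbb R$ with its usual order, $S=A=I$, $\lambda=1$ and $u=1$. Then $u\in G\text{-}VI(C,A)=[0,\infty)$, whereas $x_n=0$ for $n\ge1$.
3. In infinite dimension, we do not know whether (10) and (11) remain true in general if (ii) is replaced by $\sum|\beta_{n+1}-\beta_n|<\infty$ alone.

## 4 Examples and numerical results

In each example, $C=H$ and $E(G)=\{(x,y):y-x\in K\}$. All numerical values are exact.

*Example 4.1* Let $H=\mathbb R^2$, $K=\{(a,b):0\le4b\le3a\}$, $S=I$ and $A(a,b)=(4b/3,b)$. Take $\lambda=1/2$, $\beta_n=1/(2n+2)$ and $u=(0,1)$. Then equality holds in (10) and (11).

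*Solution.* The cone $K^*$ is generated by $(0,1)$ and $(3,-4)$. Hence $\sin\theta=4/5$, $\sec\theta=5/3$ and $\tan\theta=4/3$. For $v=(a,b)\in K$,
$$\langle Av,v\rangle-\|Av\|^2=\frac{4b}3\Big(a-\frac{4b}3\Big)\ge0 .$$
So $A$ is $G$-$1$-inverse strongly monotone. The mapping $I-A/2$ halves $b$ and leaves $3a-4b$ unchanged, so it preserves edges. Also $\Omega=\mathbb R\times\{0\}$, $P_\Omega u=0$ and $\operatorname{dist}(u,\Omega)=1$. The iterates are
$$x_n=\big(\tfrac43(r_n-1),\,r_n\big),\qquad r_0=1,\qquad r_{n+1}=\tfrac12\big(\beta_n+(1-\beta_n)r_n\big).$$
Since $r_n\to0$, the limit is at distance $5/3$ from $u$ and $4/3$ from $P_\Omega u$; see Table 1.

**Table 1** Iterates of (2) in Example 4.1

| $n$ | 0 | 1 | 2 | 3 | limit |
|---|---|---|---|---|---|
| first coordinate | $0$ | $-2/3$ | $-11/12$ | $-151/144$ | $-4/3$ |
| second coordinate | $1$ | $1/2$ | $5/16$ | $41/192$ | $0$ |

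*Example 4.2* Let $H=\mathbb R^m$ with $m\ge3$, and let $K=\{v:v_1\le\dots\le v_m\}$. Then the worst-case relative error in Corollary 3.3 is exactly $\cot(\pi/m)$.

*Solution.* The cone $K^*$ is generated by the vectors $e_{i+1}-e_i$, $1\le i<m$. Their Gram matrix is tridiagonal with entries $-1,2,-1$. Its extreme eigenvalues are $\mu_\pm=2\pm2\cos(\pi/m)$. If $f,g\in K^*$ have coefficient vectors $a,b\ge0$, then
$$\|f-g\|^2\le\mu_+\|a-b\|^2\le\mu_+\|a+b\|^2\le\frac{\mu_+}{\mu_-}\|f+g\|^2 .$$
For unit vectors this gives $-\langle f,g\rangle\le\cos(\pi/m)$. Equality holds throughout the display when $a$ and $b$ are the odd- and even-indexed parts of $(\sin(i\pi/m))_i$. For this pair, $-\langle f,g\rangle\ge\cos(\pi/m)\|f\|\|g\|$. Thus $\theta=\pi/2-\pi/m$.

*Example 4.3* Let $H=\mathbb R^3$, $0<\psi\le\pi/4$ and $K=\{v:|v_2|\le v_1\tan\psi\}$. The mapping $Tv=(0,0,v_2/\sin\psi)$ is $G$-nonexpansive and has Lipschitz constant $\sqrt{1+\kappa^2}\ge\sqrt2\sec\theta$.

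*Solution.* The dual cone is a planar sector of opening $\pi-2\psi$, so $\theta=\pi/2-2\psi$. On $K$ we have $|v_2|\le\sin\psi\,\|v\|$, and the range of $T$ lies in $K$. Hence $T$ is $G$-nonexpansive. Finally,
$$\|T\|=\frac1{\sin\psi}=\sqrt{1+\kappa^2}=2\cos\psi\,\sec\theta .$$

*Remark 2* The examples show the following.

1. The operator $A$ alone can produce the largest possible error (Example 4.1).
2. The worst-case error can grow linearly with the dimension (Example 4.2).
3. The Lipschitz constant in Lemma 2.7 can be attained for every $\theta<\pi/2$. When $\theta=0$ it equals $\sqrt2$, although the error in (11) is zero (Example 4.3).
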